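# THE ORACLE COST OF CHOOSING THE SMOOTHNESS BY MARGINAL LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

A Gaussian prior of smoothness β yields a linear Bayes estimator of a signal in white noise, and choosing β by marginal likelihood is known to give minimax rates. How close does this choice come to the best β for the signal at hand, and can a hyperprior bring it closer? Over a ball of $\ell_2$, the worst ratio of the two risks has exact order $n^{(2-\sqrt2)/4}$. No hyperprior, penalty or tempering, even one depending on $n$, improves this order while keeping the minimax rates. If these rates are given up, the best attainable order is $n^{0.0957}$, to four decimals, the exponent being a root of a cubic. We find the corresponding exponents for Sobolev balls and show that generic fixed signals attain them. Fitting a second parameter of the prior reduces the ratio to $\log n$.

*AMS subject classification.* Primary 62C12; secondary 62G05, 62G20.
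*Key words and phrases.* Empirical Bayes, hyperprior, oracle inequality, smoothness parameter, white noise model.

## 1 Introduction

Let the data be $X_i=\theta_i+n^{-1/2}\xi_i$, $i\in\mathbb N$, with independent standard normal $\xi_i$ and an unknown signal $\theta\in\ell_2$. The risk of an estimator $\tilde\theta$ is $R_n(\tilde\theta,\theta)=\mathrm E_\theta\|\tilde\theta-\theta\|^2$. Write
$$A_\theta(\beta)=\sum_i i^{2\beta}\theta_i^2,\qquad \Theta_\beta=\{\theta:A_\theta(\beta)<\infty\},\qquad \Theta_\beta(Q)=\{\theta:A_\theta(\beta)\le Q\}.$$

To infer the smoothness of θ, Belitser and Enikeeva (2005) consider Gaussian priors with two parameters, β and δ. They fix $\delta=1$, estimate β by the marginal maximum likelihood estimator $\hat\beta$, and substitute it into the Bayes estimator $\hat\theta(\beta)$. They observe that $\hat\beta$ may exceed the smoothness of the signal. Their suggested explanation is that a larger β may have a smaller risk.

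This raises the question whether $\hat\beta$ really follows the risk. We therefore study the oracle risk and the *oracle ratio*
$$R_n^o(\theta)=\inf_{\beta\ge1/2}R_n(\hat\theta(\beta),\theta),\qquad \rho_n(\tilde\theta)=\sup_{\theta\in\Theta_{\beta_0}(Q)}\frac{R_n(\tilde\theta,\theta)}{R^o_n(\theta)}.$$
Throughout, $Q>0$ is fixed, and either $\beta_0=0$ or $\beta_0\ge1/2$. The benchmark is a realistic one. For ordered families of linear estimators, unbiased risk estimation comes within a constant factor of the oracle; see Kneip (1994) and Cavalier, Golubev, Picard and Tsybakov (2002).

The minimax theory of the Bayesian procedures is well developed; see Belitser and Ghosal (2003) and Knapik, Szabó, van der Vaart and van Zanten (2016). The closest work is that of Rousseau and Szabó (2017), who determine the posterior contraction rate at individual signals. Their oracle is defined through prior small ball probabilities, whereas ours is defined through risks. Szabó, van der Vaart and van Zanten (2015, Section 3) point out that the likelihood may miss the best smoothness. When the smoothness is fixed and only a scale is fitted, a polynomial loss is known; see Wahba (1985) and Szabó, van der Vaart and van Zanten (2013). Fitting the smoothness removes that loss in the minimax sense. Belitser (2017) obtains oracle inequalities with a different, truncation type, prior.

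We determine the order of $\rho_n$ for $\hat\theta(\hat\beta)$, and the smallest order attainable by any hyperprior, penalty or tempering. Both are powers of $n$. To our knowledge, neither order was known, nor was it known that every hyperprior loses a power of $n$. For $\hat\beta$, exceeding the oracle value costs at most a logarithmic factor. The polynomial loss arises when $\hat\beta$ is too small.

Section 2 introduces the procedures. Section 3 contains the main theorems, which rest on the lemmas of Section 4. Section 5 treats fixed signals, and Section 6 shows that the parameter δ removes the polynomial loss. Two technical lemmas are proved in the Appendix.

## 2 Empirical Bayes approach

Let $n\ge3$. Under the prior of Belitser and Enikeeva (2005), the coordinates are independent and
$$\theta_i\sim\mathcal N(0,\tau_i^2),\qquad \tau_i^2=n^{\frac{\delta-1}{2\beta+1}}\,i^{-(2\beta+\delta)}.$$
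They introduce it for $\delta\in[0,1]$. We use the same formula for $\beta\ge1/2$ and $\delta\ge1$. **Outside Sections 6 and 7, $\delta=1$.** Put
$$u=\frac1{2\beta+1}\in(0,\tfrac12],\qquad N=n^u,\qquad q=2\beta+\delta,$$
$$v_i=n\tau_i^2=(N/i)^q,\qquad s_i=\frac{v_i}{1+v_i},\qquad w_i=1-s_i.$$
The Bayes estimator is $\hat\theta(\beta)=(s_iX_i)_{i\in\mathbb N}$. We usually parameterize by $u$, and then write it as $\hat\theta[u]$. For $\delta=1$ we have $v_i(u)=ni^{-1/u}$. Thus $s_i(u)$ is nondecreasing in $u$, and
$$\tfrac12\min\{1,i^{1/u}/n\}\le w_i(u)\le\min\{1,i^{1/u}/n\}.\tag{1}$$

Let $m_i=\sqrt n\,\theta_i$ and $Y_i=\sqrt nX_i=m_i+\xi_i$. Relative to pure noise, minus twice the marginal log-likelihood is
$$Z=\Lambda-\sum_i s_iY_i^2,\qquad \Lambda=\sum_i\log(1+v_i).$$
Let $\hat u=1/(2\hat\beta+1)$ minimize $Z$ over a compact set $U_n\subset(0,1/2]$. We assume that
$$U_n\cap[u,\,u+1/\log n]\ne\emptyset\quad\text{for every }u\in(0,1/2].\tag{2}$$
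This holds if β ranges over $[1/2,\log n]$. It also holds for the grid $\{1/2+j/n:0\le j\le n^2\}$ of Belitser and Enikeeva, which we call the standard grid.

**Definition.** A *likelihood rule* is an estimator $\tilde\theta=\int\hat\theta[u]\,\Pi(du\mid X)$, where the probability measure $\Pi(\cdot\mid X)$ on $(0,1/2]$ has one of two forms.

1. It is the point mass at a minimizer of $Z+\mathrm{pen}$, for a function $\mathrm{pen}:(0,1/2]\to(-\infty,\infty]$ that is not identically infinite.
2. It is proportional to $e^{-Z(u)/T}\lambda(du)$, for a probability measure λ and a number $T>0$.

Here pen, λ and $T$ are nonrandom, but may depend arbitrarily on $n$, $\beta_0$ and $Q$. The case $T=2$ is the hierarchical Bayes posterior mean.

A sequence of rules is *rate adaptive* if its maximal risk over $\Theta_{\beta_1}(Q_1)$ is $O(n^{-2\beta_1/(2\beta_1+1)})$ for all $\beta_1\ge1/2$ and $Q_1>0$.

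We need the following functions of $u$:
$$D=\Lambda-\sum_is_i,\qquad M=\sum_iw_im_i^2,\qquad B=\sum_iw_i^2m_i^2,$$
$$r=N+B,\qquad L=n\|\hat\theta[u]-\theta\|^2.$$
Both $M$ and $B$ are nonincreasing in $u$. Since $\mathrm E_\theta L=\sum s_i^2+B$, Lemma 6 gives
$$r(u)/8\le nR_n(\hat\theta[u],\theta)\le2r(u).\tag{3}$$

Suppose that two points $\tilde u,u$ satisfy
$$Z(\tilde u)+\mathrm{pen}(\tilde u)\le Z(u)+\mathrm{pen}(u)+\zeta.\tag{4}$$
By Lemma 7,
$$\tfrac12(D+M)(\tilde u)+\mathrm{pen}(\tilde u)\le\tfrac32(D+M)(u)+\mathrm{pen}(u)+2\eta+\zeta.\tag{5}$$
The random variable $\eta\ge0$ does not depend on $\tilde u$ or $u$, and its mean is bounded by an absolute constant.

The next lemma shows that the likelihood automatically performs a comparison of the kind used by Lepski (1990).

**Lemma 1.** *If $\mathrm{pen}\ge0$, $\tilde u\le u$ and (4) holds, then*
$$n\|\hat\theta[\tilde u]-\hat\theta[u]\|^2\le\Lambda(u)+\mathrm{pen}(u)+\zeta.$$

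*Proof.* The numbers $d_i=s_i(u)-s_i(\tilde u)$ lie in $[0,1]$. Hence
$$\sum_i d_i^2Y_i^2\le\sum_i d_iY_i^2=Z(\tilde u)-Z(u)+\Lambda(u)-\Lambda(\tilde u).$$
Apply (4) and drop the nonpositive terms. □

**Remark 1.** By (5), the likelihood essentially minimizes $D+M$. For fixed β, differentiation in $n$ shows that
$$D+M=\int_0^nR_t(\hat\theta(\beta),\theta)\,dt,$$
a case of the identity of Verdú (2010). Thus the likelihood ranks the priors by their risk accumulated over all smaller sample sizes. This is the catch-up phenomenon of van Erven, Grünwald and de Rooij (2012). Our theorems give its exact cost in the present problem.

## 3 Main results

Put $a=2\beta_0$ and $\bar u=\min\{1/2,\,1/(a+1)\}$. For $0<y\le u\le\bar u$ define
$$\kappa(y)=\frac{y(1+y)}{2-ay},\qquad H(y,u)=\kappa(y)\Big(\frac1u-a\Big).$$
For $0\le c\le1/2$ and $u>0$, let
$$g_c(u)=c+\frac{2u}{2-c}.$$
Note that $\kappa(y)\le y$, and that $H(y,y)>y$ if $y<\bar u$. For such $y$ let
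$$\phi(y)=\max\{u\in[y,\bar u]:H(y,u)\ge u\},$$
so that $\phi(y)>y$. Our two exponents are the following maxima over $0<y\le u\le\bar u$:
$$\gamma=\max\{u-y:H(y,u)\ge u\},\qquad \gamma_*=\max\{u-y:H(y,u)\ge g_{u-y}(u)\}.\tag{6}$$

Both are positive by continuity. They are attained, because the constraints imply $\kappa(y)\ge u^2$, which keeps maximizing sequences away from $y=0$. At a maximizer for $\gamma_*$ we have $H(y,u)>u$, and this persists if $y$ is slightly decreased. Hence
$$0<\gamma_*<\gamma=\max_{0<y<\bar u}(\phi(y)-y).$$

**Theorem 1.** *The estimator $\hat\theta(\hat\beta)$ has the following properties as $n\to\infty$.*

1. *For each fixed $\beta>\max\{\beta_0,1/2\}$, with $y=1/(2\beta+1)$,*
$$\sup_{\theta\in\Theta_{\beta_0}(Q)}\frac{R_n(\hat\theta(\hat\beta),\theta)}{R_n(\hat\theta(\beta),\theta)}\asymp n^{\phi(y)-y}.$$
2. *Its oracle ratio satisfies $\rho_n(\hat\theta(\hat\beta))\asymp n^\gamma$.*

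*Proof.* We use Lemma 3 with $c=0$ and $\zeta=0$. For the upper bound in part 1, take $u=\phi(y)$. This is allowed, since either $u=\bar u$ or $H(y,u)=u$.

For the upper bound in part 2, let $y\in(0,1/2]$ be arbitrary and take $u=\min\{y+\gamma,1/2\}$. If $u<\bar u$, then $H(y,u)\le u$, since otherwise a slightly larger $u$ would contradict (6). As $u\ge\gamma$, Lemma 3 gives $\mathrm E_\theta L(\hat u)\le Cn^\gamma r(y)$ uniformly in $y$. Now use (3).

Next we verify rate adaptivity. Apply Lemmas 2 and 3 to a ball $\Theta_{\beta_1}(Q_1)$, with $y=u=1/(2\beta_1+1)$. They give
$$\mathrm E_\theta L(\hat u)\le Cr(y)\le C(n^y+M(y))\le C(1+Q_1)n^y.$$
Both lower bounds now follow from part 1 of Lemma 5, with $\theta^0=0$. □

The second theorem describes what can be gained by modifying the likelihood.

**Theorem 2.**

1. *Every rate adaptive sequence of likelihood rules satisfies $\liminf_n n^{-\gamma}\rho_n(\tilde\theta)>0$.*
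2. *With the infimum taken over all likelihood rules,*
$$\inf_{\tilde\theta}\rho_n(\tilde\theta)\asymp n^{\gamma_*}.$$
*This order is attained by minimizing $Z+\mathrm{pen}$ over $U_n$, where $\mathrm{pen}(u)=n^{g_{\gamma_*}(u)}$. It is also attained by the hierarchical Bayes posterior mean whose hyperprior on the standard grid has weights proportional to $e^{-\mathrm{pen}(u)/2}$.*

*Proof.* The lower bounds are given by Lemma 5 with $\theta^0=0$.

For the upper bound, let $c=\gamma_*$, $y\in(0,1/2]$ and $u=\min\{y+c,1/2\}$. If $u<\bar u$, maximality in (6) implies $H(y,u)\le g_c(u)$. Lemma 3 therefore gives
$$\mathrm EL(\tilde u)\le Cn^cr(y)+C\,\mathrm E\zeta$$
uniformly in $y$. For the penalized minimizer, $\zeta=0$, and (3) proves the claim.

For the hierarchical rule, draw $\tilde u$ from the posterior probabilities $\pi(\cdot)$. With ζ as in Lemma 3, we have $\pi(\tilde u)\le e^{-\zeta/2}$. Hence
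$$\mathrm E(\zeta\mid X)\le2\sum_u\pi(u)\log\frac1{\pi(u)}\le2\log(n^2+1).$$
Since $r(y)\ge1$, this term is negligible. Jensen's inequality passes the bound to the posterior mean. □

**Remark 2.** The last argument also applies with $c=0$. It shows that the uniform hyperprior on the standard grid is rate adaptive and has oracle ratio of order $n^\gamma$. Since $\gamma_*<\gamma$, no sequence of rules of the optimal order in part 2 is rate adaptive.

**Example 1.** Let $\beta_0=0$. Then $\phi(y)=\min\{1/2,\sqrt{y(1+y)/2}\}$. For $\beta\ge\sqrt3/2$, Theorem 1 gives the sharp inequality
$$R_n(\hat\theta(\hat\beta),\theta)\le C(\beta,Q)\,n^{\frac{\sqrt{\beta+1}-1}{2\beta+1}}\,R_n(\hat\theta(\beta),\theta),\qquad\|\theta\|^2\le Q.$$

With $c=u-y>0$, the two constraints in (6) become
$$u^2-(1-2c)u+c(1-c)\le0,\qquad \frac{2+c}{2-c}\,u^2-(1-4c)u+c(1-c)\le0.$$
The first requires $8c^2-8c+1\ge0$. The second requires $c<1/4$ and $12c^3-44c^2+25c-2\le0$, and this cubic is increasing on $[0,1/4]$. In each case the double root at the boundary satisfies $c<u<1/2$. Thus
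$$\gamma=\frac{2-\sqrt2}4\approx0.1464,\qquad \gamma_*\approx0.0957,$$
where $\gamma_*$ is the smallest positive root of $12c^3-44c^2+25c-2$. At the maximizer for $c=\gamma_*$,
$$\frac{2u}{2-c}=\frac{1-4c}{2+c}<\frac12.\tag{7}$$

The exponent γ is attained by a signal with a single nonzero coordinate, near $i=n^{1/8}$. The oracle order is then achieved by $\beta=\sqrt2+1/2$, while the likelihood selects about $\sqrt2-1/2$.

The loss also occurs for signals without isolated peaks.

**Example 2.** Let $\beta_0\ge1/2$, $y<\bar u$, $u=\phi(y)$ and $\kappa=\kappa(y)$. Since $H(y,\bar u)=\kappa<\bar u$, we have $H(y,u)=u$. Consider the truncated power law
$$\theta_i^2=i^{-(2\beta_0+1)}\mathbf 1\{i\le k\},\qquad k=\lceil n^\kappa\rceil.$$
These signals are monotone. They satisfy the polished tail condition of Szabó, van der Vaart and van Zanten (2015), with constants independent of $k$.

By (1), $r(y)=O(n^y)$. For fixed $b\ge0$, summing powers gives
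$$M(u-b/\log n)\sim(1/u-a)^{-1}e^{b\kappa/u^2}n^u.$$
On the other hand, (2), (5) and Lemma 6 give $M(\hat u)\le Cn^u+4\eta$. So, for large $b$, we have $\hat u>u-b/\log n$ with probability tending to one. On this event,
$$L(\hat u)\ge\frac14\sum_{k<i\le e^{-b}n^u}\xi_i^2.$$
The ratio of the risk to the oracle risk is therefore at least of order $n^{\phi(y)-y}$.

## 4 Auxiliary results

The first lemma bounds the quantity $M$, which drives the likelihood, in terms of the risk at another smoothness.

**Lemma 2.** *Let $\theta\in\Theta_{\beta_0}(Q)$.*

1. *If $0<y\le u\le\bar u$, then $M(u)\le(Q+4)\,n^{(H(y,u)-y)_+}\,r(y)$.*
2. *If $1/(a+1)\le u\le1/2$, then $M(u)\le Qn^u$.*
3. *If $0<y\le1/2$ and $0\le c\le1/2$, then $B((1-c/2)y)\le4n^cB(y)$.*

*Proof.* For part 1, write $\kappa=\kappa(y)$ and $h=H(y,u)$. By (1),
$$\sum_{i\le n^\kappa}w_i(u)m_i^2\le\sum_{i\le n^\kappa}i^{1/u-a}\,i^a\theta_i^2\le Qn^h\le Qn^{h-y}r(y).$$
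For $n^\kappa<i\le n^y$, the identity $\kappa(2/y-a)=1+y$ gives
$$\frac{w_i(u)}{w_i^2(y)}\le4n\,i^{1/u-2/y}\le4n^{1+\kappa/u-2\kappa/y}=4n^{h-y}.$$
For $i>n^y$, the same ratio is at most 4. Thus the indices $i>n^\kappa$ contribute at most $4n^{(h-y)_+}B(y)$.

Part 2 follows from
$$w_i(u)\le\min\{1,i^{a+1}/n\}\le i^an^{-a/(a+1)}.$$

For part 3, put $t=(1-c/2)y$. The ratio $\min\{1,x^{1/t}/n\}/\min\{1,x^{1/y}/n\}$ is largest at $x=n^t$, where it equals $n^{c/2}$. By (1), $w_i(t)\le2n^{c/2}w_i(y)$. □

All the upper bounds of Section 3 come from the following lemma.

**Lemma 3.** *Let $\theta\in\Theta_{\beta_0}(Q)$ and $0\le c\le1/2$. Put $\mathrm{pen}=0$ if $c=0$, and $\mathrm{pen}(t)=n^{g_c(t)}$ otherwise. For a random point $\tilde u\in U_n$, let*
$$\zeta=(Z+\mathrm{pen})(\tilde u)-\min_{U_n}(Z+\mathrm{pen}).$$
*Suppose that $0<y\le u\le1/2$, and that either $u\ge\bar u$ or $H(y,u)\le g_c(u)$. Then, with $C$ depending only on $Q$,*
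$$\mathrm EL(\tilde u)\le C\Big(u^{-1}n^{u-y}+n^c+\min\{y^{-1},\log n\}\Big)r(y)+C\,\mathrm E\zeta.$$

*Proof.* We first show that
$$n^{\tilde u}\le C\big(u^{-1}n^{u-y}r(y)+\eta+\zeta\big).\tag{8}$$
This is clear if $\tilde u\le u$, because $r(y)\ge n^y$. Suppose that $\tilde u>u$, so that $u<1/2$. Then part 1 or part 2 of Lemma 2 applies. Since $g_c(u)\ge u\ge y$, either gives
$$M(u)\le(Q+4)n^{g_c(u)-y}r(y).$$
Choose $u'\in U_n\cap[u,u+1/\log n]$. By monotonicity and Lemma 6,
$$M(u')\le M(u),\qquad D(u')\le2e\,n^u/u,\qquad \mathrm{pen}(u')\le e^2n^{g_c(u)}.$$
Apply (5) to $\tilde u$ and $u'$. Its left side is at least $n^{g_c(\tilde u)}/32$; for $c=0$ this uses $D\ge N/16$. Consequently,
$$n^{g_c(\tilde u)}\le C\big(u^{-1}n^{g_c(u)-y}r(y)+\eta+\zeta\big).$$
The slope of $g_c$ is at least one, so $\tilde u\le u+g_c(\tilde u)-g_c(u)$. Multiplying the last display by $n^{u-g_c(u)}\le1$ proves (8).

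Now put $t=(1-c/2)y$ and choose $y'\in U_n\cap[t,t+1/\log n]$. Lemma 7 and part 3 of Lemma 2 give
$$L(\max\{\tilde u,y'\})\le8n^cB(y)+5n^{\tilde u}+5en^y+\eta.\tag{9}$$
If $\tilde u\ge y'$, this bounds $L(\tilde u)$. Otherwise Lemma 1 yields
$$L(\tilde u)\le2L(y')+2\big(\Lambda(y')+\mathrm{pen}(y')+\zeta\big),$$
and (9) bounds $L(y')$. By Lemma 6, $\Lambda(y')\le Cn^y\min\{y^{-1},\log n\}$. Since $g_c(t)=c+y$, we also have $\mathrm{pen}(y')\le e^2n^{c+y}$. Insert (8) and take expectations. □

For the lower bounds we use two signals. One tempts a rule to smooth too little, and the other tempts it to smooth too much. Let $e_j$ denote the $j$th unit vector.

**Lemma 4.** *Let $0<y<u\le\bar u$, $\kappa=\kappa(y)$ and $0<\mu\le H(y,u)$. Let $Q,K>0$, and let $\theta^0$ have finite support. Fix $b\ge1$ such that*
$$Qe^{b\kappa/u^2}(e^{\kappa/u^2}-1)\ge2K.$$
*Put $k=\lceil n^\kappa\rceil$, $l=\lceil e^{-b}n^u\rceil$ and*
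$$\theta'=\theta^0+(Qk^{-a})^{1/2}e_k,\qquad \theta''=\theta^0+(Kn^{\mu-1})^{1/2}e_l.$$
*Then $nR_n(\hat\theta[y],\theta')=O(n^y)$. Moreover, for all sufficiently large $n$, every likelihood rule satisfies*
$$nR_n(\tilde\theta,\theta')\ge\frac{e^{-b}n^u}{300}\qquad\text{or}\qquad nR_n(\tilde\theta,\theta'')\ge\frac{Kn^\mu}{75}.\tag{10}$$

*Proof.* Since $0<\kappa<u$, we may assume that $k<l$ and that both indices lie beyond the support of $\theta^0$. At $\theta'$, (1) gives
$$B(y)\le O(1/n)+Qk^{2/y-a}/n=O(n^y).$$
By (3), this proves the first assertion.

Generate the data for $\theta'$ and $\theta''$ with the same noise ξ. Denote the corresponding objects by $Z',\Pi'$ and $Z'',\Pi''$. Put
$$u_1=u-\frac{b+1}{\log n},\qquad u_2=u-\frac b{\log n},\qquad I_1=(0,u_1],\qquad I_2=[u_2,1/2].$$
Let $m_k=\sqrt n\,\theta_k'$ and $m_l=\sqrt n\,\theta_l''$. Both tend to infinity. Hence the event
$$E=\Big\{|\xi_k|\le\frac{m_k}{20},\quad|\xi_l|\le\frac{m_l}{20},\quad\sum_{k<i\le n^{u_1}}\xi_i^2\ge\frac{n^{u_1}}2\Big\}$$
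has probability at least $2/3$ for large $n$. We work on $E$.

*Comparison of the likelihoods.* With $G_j=m_j^2+2m_j\xi_j$, we have
$$W:=Z'-Z''=-s_kG_k+s_lG_l,\qquad G_k\ge0.9\,m_k^2,\qquad 0\le G_l\le1.1\,m_l^2.$$
Let $h=H(y,u)$. For fixed $j$, expanding $1/(u-j/\log n)$ and using $\kappa<u$ gives
$$m_k^2\,w_k(u-j/\log n)=(1+o(1))\,Qe^{j\kappa/u^2}n^h.$$
Therefore, uniformly in $t_1\in I_1$ and $t_2\in I_2$, for large $n$,
$$\begin{aligned}W(t_1)-W(t_2)&\ge\big(w_k(u_1)-w_k(u_2)\big)G_k-G_l\\&\ge(1.8+o(1))Kn^h-1.1Kn^\mu>0.\end{aligned}\tag{11}$$
Nothing so far depends on the rule.

*Comparison of the selections.* We claim that
$$\Pi'(I_1)\le1/2\qquad\text{or}\qquad\Pi''(I_2)\le1/2.\tag{12}$$
For a rule of the first form, suppose that $t_1\in I_1$ minimizes $Z'+\mathrm{pen}$ and that $t_2\in I_2$ minimizes $Z''+\mathrm{pen}$. Adding the two minimizing inequalities gives $W(t_1)\le W(t_2)$, contrary to (11).

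For a rule of the second form, $d\Pi'/d\Pi''$ is proportional to $e^{-W/T}$. So (11) gives
$$\Pi'(I_1)\Pi''(I_2)\le\Pi'(I_2)\Pi''(I_1),$$
which implies (12).

*The losses.* We have $\tilde\theta_i=\bar s_iX_i$, where $\bar s_i=\int s_i\,d\Pi$. If $\Pi'(I_1)\le1/2$, then $\bar s_i\ge1/4$ for $i\le n^{u_1}$ under $\theta'$. Hence
$$n\|\tilde\theta-\theta'\|^2\ge\frac1{16}\sum_{k<i\le n^{u_1}}\xi_i^2\ge\frac{e^{-b-1}n^u}{32}.$$
If $\Pi''(I_2)\le1/2$, then $1-\bar s_l\ge1/4$ under $\theta''$, because $l\ge n^{u_2}$. Hence
$$n\|\tilde\theta-\theta''\|^2\ge\Big(\frac{m_l}4-\frac{m_l}{20}\Big)^2=\frac{Kn^\mu}{25}.$$
One of these two bounds holds with probability at least $1/3$. Since $96e<300$, (10) follows. □

**Lemma 5.** *Let $\theta^0$ have finite support, let $Q>0$, and consider a sequence of likelihood rules. In each of the following statements, the inequality holds with some $c_0>0$, for all large $n$, at some $\theta=\theta^{(n)}$ with $A_{\theta-\theta^0}(\beta_0)\le Q$.*

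1. *If the sequence is rate adaptive and $0<y<\bar u$, then*
$$R_n(\tilde\theta,\theta)\ge c_0\,n^{\phi(y)-y}R_n(\hat\theta[y],\theta).$$
2. *Without any adaptivity assumption,*
$$R_n(\tilde\theta,\theta)\ge c_0\,n^{\gamma_*}R_n^o(\theta).$$
*Here neither $c_0$ nor the threshold for $n$ depends on the rules.*

*Proof.* For part 1, put $u=\mu=\phi(y)$ and define $\beta_1\ge1/2$ by $u=1/(2\beta_1+1)$. Let $Q_1=A_{\theta^0}(\beta_1)+1$. By assumption, $nR_n\le C_1n^u$ on $\Theta_{\beta_1}(Q_1)$ for some $C_1>0$ and all large $n$.

Apply Lemma 4 with $K=100C_1$, taking $b$ so large that also $Ke^{-2b\beta_1}<1$. Then
$$A_{\theta''}(\beta_1)\longrightarrow A_{\theta^0}(\beta_1)+Ke^{-2b\beta_1}<Q_1.$$
This excludes the second alternative in (10). So $\theta'$ has the required property.

For part 2, let $(y,u)$ attain $c=\gamma_*$ in (6). Apply Lemma 4 with $\mu=g_c(u)$ and $K=Q$. Under the first alternative in (10), take $\theta=\theta'$. It remains to treat the second.

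Since $\kappa\le u$, we have $\mu\le H(y,u)\le1-au$. Also $l\le n^u$ for large $n$. Hence
$$A_{\theta''-\theta^0}(\beta_0)=Ql^an^{\mu-1}\le Q.$$
Put $z=\mu-c=2u/(2-c)$. We check that $z\le1/2$. For $a=0$ this is (7). For $a\ge1$ it follows from
$$z+c=\mu\le1-u=1-z+cz/2.$$
Thus $\hat\theta[z]$ is available to the oracle. At $\theta''$, (1) gives
$$B(z)\le O(1/n)+Qn^{\mu+2u/z-2}=O(n^z).$$
By (3), $nR_n^o(\theta'')=O(n^{\mu-c})$. So $\theta''$ has the required property. □

**Remark 3.** Logarithmic losses in the minimax rates do not open a way out. If a sequence of rules attains these rates up to factors $n^{o(1)}$, then $\rho_n\ge n^{\gamma-o(1)}$.

To see this, define $\beta_1$ by $\phi(y)=1/(2\beta_1+1)$. Apply Lemma 4 with $\theta^0=0$, $K=1$, $u=\phi(y)-\varepsilon$, and $\mu>\phi(y)$ so close to $\phi(y)$ that $\mu\le H(y,u)$ and $2\beta_1u+\mu<1$. Then $\theta''\in\Theta_{\beta_1}(1)$ for large $n$, and the second alternative in (10) is again excluded.

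## 5 Individual signals

The least favourable signals above change with $n$. The next theorem shows that the same exponents occur, along subsequences, at most fixed signals in the sense of category. Equip $\Theta_{\beta_0}$ with the Hilbert norm $A_\theta(\beta_0)^{1/2}$.

**Theorem 3.** *Let $\varepsilon_n\downarrow0$. For every sequence of likelihood rules, the signals satisfying*
$$R_n(\tilde\theta,\theta)>\varepsilon_nn^{\gamma_*}R_n^o(\theta)\quad\text{for infinitely many }n$$
*form a residual subset of $\Theta_{\beta_0}$. For a rate adaptive sequence, $\gamma_*$ can be replaced by γ. In particular,*
$$\limsup_{n\to\infty}\frac{\log\big(R_n(\hat\theta(\hat\beta),\theta)/R_n^o(\theta)\big)}{\log n}\le\gamma$$
*for every $\theta\in\Theta_{\beta_0}$, with equality on a residual set.*

*Proof.* The function $R_n^o$ is an infimum of continuous functions, so it is upper semicontinuous. The density $d\mathrm P_\theta/d\mathrm P_0$ is continuous in θ in $\mathrm P_0$-probability. By Fatou's lemma, $R_n(\tilde\theta,\cdot)$ is therefore lower semicontinuous.

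Thus the set $O_j$ of signals for which the strict inequality holds for some $n\ge j$ is open. By Lemma 5, it meets every ball centred at a finitely supported signal, so it is dense. Hence $\bigcap_jO_j$ is residual. The same argument applies with γ in the rate adaptive case. For the last assertion, use Theorem 1 and take $\varepsilon_n=1/\log n$. □

## 6 Discussion: the second parameter of the prior

By Theorem 2, reweighting the priors with $\delta=1$ cannot remove the polynomial loss. Increasing δ leaves the effective dimension $N$ unchanged, but makes the passage of $s_i$ from one to zero sharper. This turns out to be enough.

Let $\check\theta$ be the Bayes estimator at a minimizer of $Z(u,\delta)$ over $U_n\times[1,\log n]$. This amounts to fitting both the scale and the decay exponent of the prior. The oracle $R_n^o$ is unchanged.

**Theorem 4.** *As $n\to\infty$, $\rho_n(\check\theta)\asymp\log n$.*

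*Proof.* Assume that $\log n\ge6$. Given $y\in(0,1/2]$, put $t=\min\{y+1/\log n,\,1/2\}$ and choose $u'\in U_n\cap[t,t+1/\log n]$. Primes will refer to the pair $(u',\log n)$, and the argument $y$ to the pair $(y,1)$.

We have $N'\le e^2n^y$ and $\log n\le q'\le2\log n$. By Lemma 6, $D'\le4e^2n^y\log n$.

If $i\le N'/e$, then $w_i'\le e^{-q'}\le1/n$. If $i>N'/e$, we claim that $w_i(y)\ge1/22$. When $t=y+1/\log n$, this holds because $i>n^y$. Otherwise $y\ge1/3$ and $i>n^y/e$, so $v_i(y)\le e^3$. It follows that
$$M'\le Q+22^2B(y).\tag{13}$$
Lemma 7 holds for all pairs $(u,\delta)$ simultaneously, and hence so does (5). Using $B\le M$ and $N\le16D$, we obtain
$$n\|\check\theta-\theta\|^2\le C(D'+M'+\eta)\le C\big(r(y)\log n+\eta\big).$$
By (3), this proves the upper bound.

For the lower bound, let $k=1600$ and take $\theta=(\log n/(2n))^{1/2}e_k$. This signal lies in $\Theta_{\beta_0}(Q)$ for large $n$. If $n^y=2k$, then $w_k(y)\le2^{-1/y}$, which is a negative power of $n$. Hence $nR_n^o(\theta)=O(1)$.

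Any pair with $N\ge k$ has $v_i\ge N^{q/2}\ge\sqrt n$ for $i\le40$. All terms of $D$ are nonnegative, so $D\ge20\log n-40$. By Lemma 7, uniformly over such pairs,
$$Z\ge9.5\log n-o_P(\log n).$$
In contrast, the pair $(\min U_n,1)$ has $N\le e$ by (2), so there $Z\le\Lambda\le3e\log n<9\log n$. Thus the selected pair has $N<k$ with probability tending to one. On this event $w_k\ge1/2$, and
$$n\|\check\theta-\theta\|^2\ge(m_k/2-|\xi_k|)_+^2.$$
Since $m_k^2=\frac12\log n$, the lower bound follows. □

**Remark 4.** Once δ is large, a penalty can also remove the logarithm. Fix $\delta=\log n$ and minimize $Z-D+N$ over $U_n$. By Lemma 7, the selected point satisfies $N+M\le C(N'+M'+\eta)$. By (13), its oracle ratio is bounded. This is in the spirit of the results of Belitser (2017) for truncation priors.

## 7 Appendix

In this section $u\in(0,1/2]$ and $\delta\ge1$ are arbitrary. Thus $N\ge1$ and $q\ge2$.

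**Lemma 6.** *We have*
$$N/8\le\sum_is_i^2\le\sum_is_i\le2N,\qquad N/16\le D\le\Lambda\le2qN.$$
*If $\delta=1$, then also $\Lambda\le3N\log n$.*

*Proof.* There are at least $N/2$ indices $i\le N$, and each has $s_i\ge1/2$. Also,
$$\sum_i s_i\le\int_0^\infty\min\{1,(N/x)^2\}\,dx=2N.$$
Each term of $D$ equals $-\log(1-s_i)-s_i$, which is at least $s_i^2/2$. Next,
$$\Lambda\le\int_0^N\big(\log2+q\log(N/x)\big)\,dx+\int_N^\infty(N/x)^q\,dx\le N(\log2+q+1)\le2qN.$$
If $\delta=1$, then $v_i\le n$. The first integrand can then be replaced by $\log(1+n)$, which gives the last bound. □

The final lemma uses summation by parts, as is customary for ordered smoothers; cf. Kneip (1994).

**Lemma 7.** *Let $Z_0=-\sum_i(m_i^2+2m_i\xi_i)$. There is a random variable $\eta\ge0$, with mean bounded by an absolute constant, such that almost surely, for all $(u,\delta)$,*
$$|Z-Z_0-D-M|\le\frac N{32}+\frac M2+\eta\le\frac{D+M}2+\eta,$$
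$$L\le2B+5N+\eta.$$

*Proof.* Define the nonnegative random variables
$$\eta_1=\sup_{k\ge0}\Big(\Big|\sum_{i\le k}(\xi_i^2-1)\Big|-\frac k{64}\Big),\qquad \eta_2=\sup_{k\ge0}\Big(\Big|\sum_{i>k}m_i\xi_i\Big|-\frac14\sum_{i>k}m_i^2\Big)_+.$$
For a small absolute constant $t>0$, we have $\mathrm E\exp\{t(\pm(\xi_1^2-1)-1/64)\}\le1$. The maximal inequality for nonnegative supermartingales gives $\mathrm P(\eta_1>x)\le2e^{-tx}$.

The sums $\sum_{i>k}m_i\xi_i$ are jointly distributed as a Brownian motion at the times $\sum_{i>k}m_i^2$. Hence $\mathrm P(\eta_2>x)\le2e^{-x/2}$. Put $\eta=2\eta_1+2\eta_2$.

Set $s_0=1$. The numbers $p_k=s_k-s_{k+1}$, $k\ge0$, are nonnegative and sum to one. Almost surely, $\sum i^{-2}\xi_i^2$ and $\sum m_i\xi_i$ converge. On this event, since $s_i\le N^2/i^2$, summation by parts is valid for all $(u,\delta)$ and gives
$$\sum_{i\ge1}s_i(\xi_i^2-1)=\sum_{k\ge0}p_k\sum_{i\le k}(\xi_i^2-1),\qquad \sum_{i\ge1}w_im_i\xi_i=\sum_{k\ge0}p_k\sum_{i>k}m_i\xi_i.$$
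Moreover, $\sum_kkp_k=\sum_{i\ge1}s_i\le2N$ and $\sum_kp_k\sum_{i>k}m_i^2=M$. Therefore
$$\Big|\sum_is_i(\xi_i^2-1)\Big|\le\frac N{32}+\eta_1,\qquad \Big|\sum_iw_im_i\xi_i\Big|\le\frac M4+\eta_2.$$
The assertions now follow from Lemma 6 and the relations
$$Z-Z_0=D+M+2\sum_iw_im_i\xi_i-\sum_is_i(\xi_i^2-1),$$
$$L=\sum_i(s_i\xi_i-w_im_i)^2\le2B+2\sum_is_i\xi_i^2.\qquad\square$$
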